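# Universal sparsity in diffusion-based graphical model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion-based graphical model selection joins two variables when the corresponding entry of the noisy log-density Hessian exceeds a threshold $\tau$ in mean absolute value. On image data the resulting graph is very sparse. We ask how dense it could have been. When the Hessian is evaluated at noised data with noise variance $\sigma_t^2$, we show that every vertex has fewer than $(\sigma_t^2\tau)^{-4}$ neighbours. This holds for every distribution, in every dimension and at every noise level, and it extends to accurately learned scores. We then prove that the exponent four is optimal, by constructing smooth positive densities that attain the bound up to a polylogarithmic factor. The exponent drops to two after averaging over an interval of noise levels. No dimension-free bound holds when the Hessian is evaluated at uniformly distributed points.

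**Keywords:** Diffusion models, Distribution-free bounds, Posterior covariance, Undirected graphical models

## 1 Introduction

Let $\mathbf X_0$ be a random vector in $\mathbb R^D$ with distribution $P_0$, and let $p_t$ be the density of its noised version $\mathbf X_t=\mu_t\mathbf X_0+\sigma_t\mathbf Z$, where $\mathbf Z$ is an independent standard Gaussian vector. Kwon, Kang, Chae and Wang (2026) estimate the conditional independence graph of $P_0$ from the entries $H_{ij}(\mathbf x,t)$ of $\nabla^2\log p_t(\mathbf x)$. They join $i$ and $j$ when an estimate of $\mathbb E|H_{ij}(\mathbf U_t,t)|$ exceeds $\tau$. The evaluation point $\mathbf U_t$ is uniform in their consistency theorem, which treats fixed $D$, and is a noised data point in their experiments. On MNIST, with $D=784$, they obtain only $640$ edges, and they take this as support for sparse graphical models of images.

The force of such evidence depends on what the procedure returns for distributions that have no sparse structure. This leads to our question: *how many neighbours can a vertex have in the thresholded Hessian graph if nothing is assumed about $P_0$?*

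Existing results do not settle this. Locality theorems for noisy scores start from a sparse log-concave distribution (Gottwald et al., 2025). Stochastic localization handles general distributions, but requires averaging over the noise level (Eldan, 2020; El Alaoui and Montanari, 2022). At a fixed level, Gao and Jiao (2026) recently showed that the worst-case mean squared Frobenius norm of the normalized Hessian is of order $D^{3/2}$. That bound allows an average degree growing like $\sqrt D$.

We answer the question for $\mathbf U_t\sim p_t$, the population version of the experimental choice. With $\kappa=\sigma_t^2\tau$, the largest possible degree, over all dimensions and distributions, is
$$\kappa^{-4+o(1)}\qquad\text{as }\kappa\to0 .$$
The upper bound follows from a dimension-free inequality for each row of the Hessian, which also implies the $D^{3/2}$ bound. The lower bound is the main work of the paper. Log-concave distributions give only $\kappa^{-2}$, and so does every distribution after averaging over noise levels. To reach the exponent four, we construct a hierarchy of random codes whose decoding thresholds all coincide.

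Section 2 fixes the setting. Section 3 gives the degree bound and two consequences, and Section 4 states its optimality. Section 5 examines the tuning choices, and Section 6 concludes. Related work and all proofs are in the Appendix.

### Notations and definitions

We write $[D]=\{1,\dots,D\}$ and denote the maximum degree of a graph $G$ by $\Delta(G)$. Vectors and matrices are in boldface. The subscripts $-i$ and $-(i,j)$ indicate deleted coordinates. The standard Gaussian density is $\phi$. Mutual information $I$ and relative entropy $\mathrm{KL}$ are in nats, and the entropy $\mathrm{Ent}$ of a discrete variable is in bits. An absolute constant depends on no parameter.

## 2 Preliminaries

### 2.1 Hessian graphs

The conditional independence graph $G_0$ omits the edge $(i,j)$ exactly when $X_{0,i}$ and $X_{0,j}$ are independent given the other coordinates. We use the Ornstein–Uhlenbeck schedule $\mu_t=e^{-t}$, $\sigma_t^2=1-e^{-2t}$. For $t>0$, define
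$$\Lambda_{ij}(t)=\sigma_t^2\,\mathbb E|H_{ij}(\mathbf X_t,t)|,\qquad \Omega_{ij}(t)=\sigma_t^4\,\mathbb E\big[H_{ij}(\mathbf X_t,t)^2\big].$$
The *Hessian graph* $G_{t,\kappa}$ has vertex set $[D]$ and joins $i\ne j$ when $\Lambda_{ij}(t)>\kappa$.

It is convenient to rescale the noise to unit variance. Put $\mathbf X=(\mu_t/\sigma_t)\mathbf X_0$ and $\mathbf Y=\mathbf X+\mathbf Z$, and let $q$ be the density of $\mathbf Y$. Write $s_i=\partial_i\log q$ and $h_{ij}=\partial_i\partial_j\log q$. Then $h_{ij}(\mathbf Y)=\sigma_t^2H_{ij}(\mathbf X_t,t)$, and Tweedie's formula gives
$$s_i(\mathbf Y)=-\mathbb E[Z_i\mid\mathbf Y],\qquad h_{ij}(\mathbf Y)=\mathrm{Cov}[X_i,X_j\mid\mathbf Y]-\delta_{ij}.\tag{2.1}$$
These identities need no moment assumption on $P_0$.

### 2.2 Diffusion models

Let $\widehat{\mathbf f}(\mathbf x,u)$ estimate the score $\mathbf f_0(\mathbf x,u)=\nabla\log p_u(\mathbf x)$, and fix $0<\underline T<t$. Run the learned reverse process
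$$\mathrm d\widehat{\mathbf Y}_u=\big[\widehat{\mathbf Y}_u+2\widehat{\mathbf f}(\widehat{\mathbf Y}_u,t-u)\big]\mathrm du+\sqrt2\,\mathrm d\mathbf B_u,\qquad \widehat{\mathbf Y}_0=\mathbf x,\tag{2.2}$$
where $\mathbf B_u$ is a Brownian motion, and set $\widehat{\mathbf X}_{\underline T}=\widehat{\mathbf Y}_{t-\underline T}$. For $i\ne j$, Kwon et al. (2026) define
$$\widehat H_{ij}(\mathbf x,t)=\sigma_t^{-4}\mu_t^2\,\mathrm{Cov}\big[\widehat X_{\underline T,i},\widehat X_{\underline T,j}\big].$$
Their estimator $\widehat G_{t,\tau}$ joins $i$ and $j$ when $\mathbb E|\widehat H_{ij}(\mathbf U_t,t)|>\tau$. All statements about it below are conditional on $\widehat{\mathbf f}$. As in their theory, discretization and Monte Carlo errors are ignored.

## 3 Universal sparsity

### 3.1 Degree bound

**Theorem 3.1.** *For every distribution $P_0$ on $\mathbb R^D$, every $t>0$ and every $i\in[D]$,*
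$$\sum_{j=1}^D\big\{\Omega_{ij}(t)-\delta_{ij}\big\}^2\le1.\tag{3.1}$$
*Consequently $\sum_{j\neq i}\Lambda_{ij}(t)^4\le1$, and $\Delta(G_{t,\kappa})<\kappa^{-4}$ for every $\kappa>0$.*

By the Cauchy–Schwarz inequality, (3.1) gives $\sum_j\Omega_{ij}\le1+\sqrt D$. Summing over $i$ recovers the Frobenius bound of Gao and Jiao (2026), in the form $\sum_{i,j}\Omega_{ij}\le D+D^{3/2}$.

The theorem has two implications for graph selection. First, the population rule cannot retain all edges at a vertex of degree $\Delta$ unless $\sigma_t^2\tau<\Delta^{-1/4}$, however strong those edges are. Second, degrees that stay bounded as $D$ grows, at a fixed value of $\sigma_t^2\tau$, are no evidence that $G_0$ is sparse.

This does not show that the MNIST graph is wrong. Its threshold was chosen by clustering standardized weights, so the reported results do not determine $\kappa$. The theorem also says nothing about where the edges lie.

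### 3.2 Learned scores

**Corollary 3.2.** *Suppose that $\|\widehat{\mathbf f}(\mathbf x,u)\|_\infty\le K/\sigma_u$ for all $\mathbf x$ and all $u\in[\underline T,t]$, where $K\ge1$. Put*
$$\epsilon^2=\int_{\underline T}^t\int\|\widehat{\mathbf f}(\mathbf x,u)-\mathbf f_0(\mathbf x,u)\|_2^2\,p_u(\mathbf x)\,\mathrm d\mathbf x\,\mathrm du .$$
*If $\mathbf U_t\sim p_t$ and $\sigma_t^2\tau>60K^2\epsilon$, then*
$$\Delta(\widehat G_{t,\tau})<(\sigma_t^2\tau-60K^2\epsilon)^{-4}.$$

These two hypotheses on $\widehat{\mathbf f}$ are of the same form as those in the consistency theorem of Kwon et al. (2026). Here $P_0$ is arbitrary and the constant does not depend on $D$.

### 3.3 Approximate conditional independence

For bounded data, the same sparsity can be stated without Hessians.

**Corollary 3.3.** *For each $t>0$ there is a constant $C_t$, depending only on $t$, such that every distribution on $[-1,1]^D$ satisfies*
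$$\sum_{j\ne i}I\big(X_{t,i};X_{t,j}\mid\mathbf X_{t,-(i,j)}\big)^2\le C_t\qquad\forall i\in[D].$$

Thus every noised distribution of this kind has the pairwise Markov property, up to $\delta$ nats per missing edge, on some graph of degree at most $C_t\delta^{-2}$.

## 4 Optimality of the exponent

One might expect the exponent to be two. If $P_0$ is log-concave, the matrix $(h_{ij})$ has eigenvalues in $[-1,0]$. Hence $\sum_{j\ne i}h_{ij}^2\le-h_{ii}-h_{ii}^2\le1/4$, and the degree is below $1/(4\kappa^2)$. The sharpness of the $D^{3/2}$ bound does not contradict this expectation. Entries of order one on an event of probability $D^{-1/2}$ suffice to attain that bound, and they contribute only $D^{-1/2}$ to $\Lambda_{ij}$.

The next theorem shows that four is nevertheless the right exponent.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For every $t>0$ there is $\kappa_0(t)>0$ such that, for every $0<\kappa\le\kappa_0(t)$, some strictly positive $C^\infty$ density on some cube $[-1,1]^D$ satisfies*
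$$\Delta(G_{t,\kappa})\ge\frac{\kappa^{-4}}{\{\log(1/\kappa)\}^{C}}.$$

These densities satisfy assumption (S) of Kwon et al. (2026), with a Hölder constant depending on $t$ and $\kappa$. Together, Theorems 3.1 and 4.1 show that, at each noise level, $\sum_{j\ne i}\Lambda_{ij}(t)^p$ is bounded over all dimensions and distributions if and only if $p\ge4$.

## 5 Effect of the tuning choices

### 5.1 Averaging over noise levels

The practical procedure of Kwon et al. (2026) combines several noise levels. Averaging the weights over a fixed grid of $M$ levels leaves the exponent at four. Indeed, the fourth-power bound passes to averages by convexity, and the example of Theorem 4.1 loses at most a factor $M$ in its weights.

Averaging over an interval behaves differently. For $0<t_1<t_2$, let $v_t=\sigma_t^2/\mu_t^2$ and $\ell=\log(v_{t_2}/v_{t_1})$, and define
$$\overline\Lambda_{ij}=\frac1\ell\int_{t_1}^{t_2}\Lambda_{ij}(t)\,\mathrm d\log v_t .$$
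The following is a form of the known localization estimate, included for comparison.

**Proposition 5.1.** *Every $P_0$ satisfies $\sum_{j\ne i}\overline\Lambda_{ij}^2\le1/4+1/\ell$. Hence thresholding $\overline\Lambda_{ij}$ at $\kappa$ gives degrees below $(1/4+1/\ell)\kappa^{-2}$. Every degree below $\kappa^{-2}/4$ occurs for some Gaussian $P_0$.*

### 5.2 Uniform evaluation points

The consistency theorem of Kwon et al. (2026) takes $\mathbf U_t$ uniform on $[-\mu_t\gamma,\mu_t\gamma]^D$. With this choice there is no universal sparsity.

**Proposition 5.2.** *Let $D\ge2$ be a power of two, let $\gamma,\kappa\in(0,1)$, and let $\mathbf U_t$ be uniform as above. For every sufficiently small $t$, some strictly positive $C^\infty$ density on $[-1,1]^D$ satisfies*
$$\sigma_t^2\,\mathbb E|H_{ij}(\mathbf U_t,t)|>\kappa\qquad\forall i\ne j .$$

For example, at $\kappa=0.9$ uniform evaluation points can produce an arbitrarily large complete graph. With noised data points, every vertex has degree at most one.

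## 6 Conclusion

Gaussian noise alone forces the Hessian graph to have bounded degree, and the worst-case degree is $\kappa^{-4}$ up to a polylogarithmic factor. Two questions remain open.

First, we do not know whether that factor is necessary. Our construction loses a constant at each of about $\log\log(1/\kappa)$ levels.

Second, the construction guarantees only one vertex of large degree. Theorem 3.1 also bounds the average degree and the clique size, but we have not determined the optimal exponents for these.

## Appendix A Related work and illustrative example

### A.1 Related work

Baptista et al. (2024) select graphs using mean squared entries of $\nabla^2\log p_0$. They bound conditional mutual information by these entries under a logarithmic Sobolev inequality, and we follow their argument in Corollary 3.3. Gottwald et al. (2025) prove that $H_{ij}$ decays with distance in $G_0$ for smooth, strongly log-concave densities.

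The principle that noisy observations reduce correlations on average appears in the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Its Gaussian version is due to Eldan (2020); see also El Alaoui and Montanari (2022). Proposition 5.1 uses the same derivative identity. At a fixed noise level, Dytso et al. (2018) bounded the mean squared Frobenius norm of the posterior noise covariance by $O(D^2)$. Gao and Jiao (2026, Proposition 5.1) obtained the sharp order $D^{3/2}$, which is the closest earlier result. Their analysis also exploits the fluctuations of $\|\mathbf Z\|_2^2-D$.

Our proofs borrow several other ideas. The function $Q_i$ below is a component of the Bohm potential, whose relation to the logarithmic Hessian is familiar from the quantum drift-diffusion equation (Gianazza et al., 2009). Our use of Bessel's inequality parallels the bound on squared influences of monotone Boolean functions, and our hierarchy is modelled on recursive majority (O'Donnell, 2014). Lemma B.2 combines random binning (Slepian and Wolf, 1973) with the leftover hash argument (Impagliazzo et al., 1989). Recursive random codes with nearly optimal threshold width also occur in polar coding (Guruswami et al., 2020). The additional step here is to control the fluctuations of the posterior covariance, which turns a narrow threshold into a first-moment lower bound.

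### A.2 Illustrative example

Let $\mathbf X_0$ be Gaussian with precision matrix $\mathbf I_D+a\mathbf 1\mathbf 1^\top$, where $a>0$. Every partial correlation equals $-a/(1+a)$, so $G_0$ is complete, with strong edges when $a$ is large. The matrix $(h_{ij})$ has one eigenvalue on $\mathbf 1$ and one on its orthogonal complement, both in $[-1,0]$. Therefore $\Lambda_{ij}(t)\le1/D$ for all $i\neq j$ and all $t$. The Hessian graph is empty as soon as $D\ge1/\kappa$.

## Appendix B Proofs

### B.1 Proof outlines

For Theorem 3.1, we show that $\Omega_{i1},\dots,\Omega_{iD}$ are the inner products of a single random variable with the orthogonal variables $Z_j^2-1$. Bessel's inequality then applies.

For Theorem 4.1, we need one bit whose posterior covariance with $N$ other coordinates has mean Euclidean norm close to $N^{1/4}$. We form a tree in which each bit is a random hash of its children. Enough other hashes are revealed to place every node at its decoding threshold. A level with $n^2$ children narrows the transition by a factor of order $n$, so the root has a transition of width about $N^{-1/2}$. The I–MMSE identity converts this into a large mean squared covariance. A martingale estimate shows that this mean is not carried by very rare events. Finally, a rotation spreads the covariance over many coordinates.

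### B.2 Proof of Theorem 3.1

Let $\mathcal A$ be the algebra of polynomials in the ratios $\partial^{\alpha}q/q$. It is closed under differentiation. Each ratio, evaluated at $\mathbf Y$, is the conditional expectation of a polynomial in $\mathbf Z$. Hence every element of $\mathcal A$ has moments of all orders, bounded independently of $P_0$.

For $F\in\mathcal A$, both $Fq$ and $\partial_j(Fq)$ are integrable, so the latter has integral zero. Evaluating all functions at $\mathbf Y$, we obtain
$$\mathbb E[\partial_jF+s_jF]=0.\tag{B.1}$$

Define
$$\psi_j=\frac{\partial_j^2q}{q}=h_{jj}+s_j^2=\mathbb E[Z_j^2-1\mid\mathbf Y],\qquad Q_i=h_{ii}+\tfrac12s_i^2 .$$
Note that $\partial_jQ_i=\partial_ih_{ij}+s_ih_{ij}$. Apply (B.1) first to $s_jQ_i$ in direction $j$, and then to $s_jh_{ij}$ in direction $i$. For all $i$ and $j$, this gives
$$\mathbb E[(Z_j^2-1)Q_i]=\mathbb E[\psi_jQ_i]=-\mathbb E\big[s_j(\partial_ih_{ij}+s_ih_{ij})\big]=\mathbb E[h_{ij}^2]=\Omega_{ij}.\tag{B.2}$$

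Next, (B.1) applied to $s_i^3$ gives $\mathbb E[s_i^2h_{ii}]=-\mathbb E[s_i^4]/3$. Therefore
$$\mathbb E[Q_i^2]=\Omega_{ii}-\tfrac1{12}\mathbb E[s_i^4]\le\Omega_{ii}.$$
The variables $(Z_j^2-1)/\sqrt2$ are orthonormal, so (B.2) and Bessel's inequality yield $\sum_j\Omega_{ij}^2\le2\Omega_{ii}$. This is (3.1). The remaining assertions follow from $\Lambda_{ij}^2\le\Omega_{ij}$. ∎

### B.3 Proof of Corollary 3.2

Write $s=\underline T$ and draw $\mathbf x\sim p_t$. Let $\mathbf V=(\mu_{t-s}\mathbf X_s-\mathbf x)/\sigma_t$, where $\mathbf X_s$ has its conditional law given $\mathbf X_t=\mathbf x$ under the forward process. Define $\widehat{\mathbf V}$ in the same way from (2.2).

Since $\mathbf X_t=\mu_{t-s}\mathbf X_s+\sigma_{t-s}\mathbf Z'$ with independent standard Gaussian $\mathbf Z'$, we have $\|V_i\|_{L^4}\le3^{1/4}$. For $i\ne j$, Tweedie's formula and the definition of $\widehat H_{ij}$ give
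$$\mathrm{Cov}[V_i,V_j\mid\mathbf x]=\frac{\sigma_{t-s}^4}{\sigma_t^2}H_{ij}(\mathbf x,t),\qquad \sigma_t^2\widehat H_{ij}(\mathbf x,t)=\mu_s^2\,\mathrm{Cov}[\widehat V_i,\widehat V_j\mid\mathbf x].\tag{B.3}$$
Integrating (2.2), we find
$$\sigma_t\widehat{\mathbf V}=2\int_0^{t-s}e^{-u}\,\widehat{\mathbf f}(\widehat{\mathbf Y}_u,t-u)\,\mathrm du+\sqrt2\int_0^{t-s}e^{-u}\,\mathrm d\mathbf B_u .$$
Because $\int_0^te^{-u}\sigma_{t-u}^{-1}\,\mathrm du=\sigma_t$, it follows that $\|\widehat V_i\|_{L^4}\le2K+3^{1/4}\le4K$.

Let $\Pi$ be the law of $(\mathbf x,\mathbf V,\mathbf V')$, where $\mathbf V'$ is a conditionally independent copy of $\mathbf V$. Define $\widehat\Pi$ likewise. The Girsanov bound (Chen et al., 2023) states that the relative entropy of the true reverse process with respect to (2.2), both started from $p_t$, is at most $\epsilon^2$. Hence
$$\int\Big(\sqrt{\mathrm d\Pi}-\sqrt{\mathrm d\widehat\Pi}\Big)^2\le\mathrm{KL}(\Pi\,\|\,\widehat\Pi)\le2\epsilon^2 .$$

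Both conditional covariances in (B.3) are conditional means of $F=(v_i-v_i')(v_j-v_j')/2$. By the Cauchy–Schwarz inequality, their mean absolute difference is at most
$$\int|F|\,\mathrm d|\Pi-\widehat\Pi|\le\sqrt2\,\epsilon\,\big(\|F\|_{L^2(\Pi)}+\|F\|_{L^2(\widehat\Pi)}\big)\le\sqrt2\,\epsilon\,(2\sqrt3+32K^2)\le60K^2\epsilon .$$
Thus $\sigma_t^2\,\mathbb E|\widehat H_{ij}(\mathbf U_t,t)|\le\Lambda_{ij}(t)+60K^2\epsilon$, and Theorem 3.1 applies. ∎

### B.4 Proof of Corollary 3.3

We use the following result (Bardet et al., 2018). For each $R$ there is $c_R<\infty$ such that the convolution $\pi$ of $\mathcal N(0,1)$ with any law on $[-R,R]$ satisfies the logarithmic Sobolev inequality
$$\mathrm{KL}(\pi'\,\|\,\pi)\le\frac{c_R}2\int\Big|\nabla\log\frac{\mathrm d\pi'}{\mathrm d\pi}\Big|^2\mathrm d\pi' .$$
It therefore also satisfies the Poincaré inequality with constant $c_R$.

Take $R=\mu_t/\sigma_t$. The law of $Y_i$ given $\mathbf Y_{-(i,j)}$ and the law of $Y_j$ given $\mathbf Y_{-j}$ are both such convolutions. The $i$th component of the score of $\mathbf Y_{-j}$ is $\mathbb E[s_i\mid\mathbf Y_{-j}]$. Applying the two inequalities in turn gives
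$$I(Y_i;Y_j\mid\mathbf Y_{-(i,j)})\le\frac{c_R}2\,\mathbb E\,\mathrm{Var}[s_i\mid\mathbf Y_{-j}]\le\frac{c_R^2}2\,\Omega_{ij}.$$
Square, sum over $j\ne i$, and use (3.1). ∎

### B.5 Proof of Theorem 4.1

A *cell with $N$ leaves* is a random triple $(\boldsymbol\xi,W,B)$, where $\boldsymbol\xi\in\{\pm1\}^N$, $B\in\{\pm1\}$, and $W$ takes finitely many values. At signal-to-noise ratio $\lambda>0$, its observation is
$$O=(W,\mathbf Y_\lambda),\qquad\mathbf Y_\lambda=\sqrt\lambda\,\boldsymbol\xi+\mathbf Z,$$
with $\mathbf Z$ independent of the triple. The law of the triple does not depend on $\lambda$. Put
$$\bar B=\mathbb E[B\mid O],\qquad\boldsymbol\Gamma=\mathrm{Cov}[\boldsymbol\xi,B\mid O],\qquad S=\|\boldsymbol\Gamma\|_2^2,\qquad\eta(\lambda)=\mathrm{Ent}(B\mid O).$$
We require every cell to satisfy $|\bar B|\le1/2$ for all $\lambda$. Since any function of a binary variable is affine,
$$\mathbb E[\boldsymbol\xi\mid O,B]=\mathbb E[\boldsymbol\xi\mid O]+\frac{B-\bar B}{1-\bar B^2}\,\boldsymbol\Gamma.\tag{B.4}$$

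**Lemma B.1.** *The function $\eta$ is differentiable on $(0,\infty)$, and $0\le-\eta'(\lambda)\le\mathbb E[S]$.*

*Proof.* The I–MMSE identity (Guo et al., 2005) states that, for a square-integrable input,
$$\frac{\mathrm d}{\mathrm d\lambda}I(\boldsymbol\xi;\mathbf Y_\lambda)=\frac12\,\mathbb E\big\|\boldsymbol\xi-\mathbb E[\boldsymbol\xi\mid\mathbf Y_\lambda]\big\|_2^2 .$$
By the chain rule, $I(B;\mathbf Y_\lambda\mid W)=I(\boldsymbol\xi;\mathbf Y_\lambda\mid W)-I(\boldsymbol\xi;\mathbf Y_\lambda\mid W,B)$. Apply the identity conditionally to both terms and use (B.4). This gives
$$-\eta'(\lambda)\log2=\frac12\,\mathbb E\big\|\mathbb E[\boldsymbol\xi\mid O,B]-\mathbb E[\boldsymbol\xi\mid O]\big\|_2^2=\frac12\,\mathbb E\Big[\frac S{1-\bar B^2}\Big]\le\frac23\,\mathbb E[S].$$
The claim follows because $\log2>2/3$. ∎

We now define the *merge* of a cell with positive integer parameters $(n,r)$. Take $b=n^2$ independent copies $(\boldsymbol\xi^c,W^c,B^c)$, $c\in[b]$, and write $\mathbf b=(B^1,\dots,B^b)$. Independently of the copies and of each other, draw

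- uniformly random functions $g_1,\dots,g_{r+n}:\{\pm1\}^b\to\{\pm1\}$;
- an index $L$, uniform on $\{r,\dots,r+n-1\}$;
- a sign $\zeta$ with $\mathbb P(\zeta=1)=3/4$.

With $T_l=g_l(\mathbf b)$, set
$$\boldsymbol\xi^+=(\boldsymbol\xi^1,\dots,\boldsymbol\xi^b),\qquad W^+=(W^1,\dots,W^b,g_1,\dots,g_{r+n},L,T_1,\dots,T_L),\qquad B^+=\zeta\,T_{L+1}.$$
This is a cell with $bN$ leaves, because $\mathbb E[\zeta]=1/2$. We mark its associated quantities with a plus sign.

Let $\mathcal F_l$ be generated by $O^1,\dots,O^b$, all the functions $g_k$, and $T_1,\dots,T_l$. On the event $\{L=l\}$, conditioning on $O^+$ is the same as conditioning on $\mathcal F_l$.

**Lemma B.2.** *Fix $\lambda$ and write $\eta=\eta(\lambda)$.*

*(i) If $r\ge b\eta+20n$, then $\eta^+(\lambda)\le0.85$.*

*(ii) If $r\le b\eta-21n$, then $\eta^+(\lambda)\ge0.95$.*

*Proof.* The conditional law of $\mathbf b$ given $\mathcal F_0$ is $\pi(\mathbf w)=\prod_c(1+w_c\bar B^c)/2$. The variable $-\log_2\pi(\mathbf b)$ is a sum of $b$ independent terms, each lying in $[0,2]$ and having mean $\eta$. By Chebyshev's inequality,
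$$\mathbb P\big(|-\log_2\pi(\mathbf b)-b\eta|>10n\big)\le0.01.\tag{B.5}$$

(i) The set $\{\mathbf w:\pi(\mathbf w)\ge2^{-b\eta-10n}\}$ has at most $2^{r-10n}$ elements. Each $\mathbf w\ne\mathbf b$ has the same first $r$ hashes as $\mathbf b$ with probability $2^{-r}$. So, outside an event of probability at most $0.01+2^{-10}<0.02$, the vector $\mathbf b$ is the unique element of this set with the observed hashes.

Hence $T_{L+1}$ can be guessed from $O^+$ with error probability at most $0.02$, and $B^+$ with error probability at most $0.26$. By Fano's inequality, $\eta^+$ is at most the binary entropy of $0.26$, which is below $0.85$.

(ii) Fix $1\le l\le r+n$, so that $l\le b\eta-20n$. Let $\pi'$ be the restriction of $\pi$ to $\{\mathbf w:\pi(\mathbf w)\le2^{-b\eta+10n}\}$, and let $|\pi'|$ be its mass. By (B.5), $\mathbb E[1-|\pi'|]\le0.01$.

Let $\pi_l$ and $\pi'_l$ be the images of $\pi$ and $\pi'$ under $(g_1,\dots,g_l)$. Given $\pi$, each value $\pi_l'(\mathbf z)$ has mean $2^{-l}|\pi'|$ and variance at most $2^{-l}\sum_{\mathbf w}\pi'(\mathbf w)^2\le2^{-l-b\eta+10n}$. Therefore
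$$\mathbb E\sum_{\mathbf z\in\{\pm1\}^l}|\pi_l(\mathbf z)-2^{-l}|\le2^{(l-b\eta+10n)/2}+0.02\le2^{-5}+0.02<0.06 .$$
It follows that
$$\mathbb E\big|\mathbb E[T_l\mid\mathcal F_{l-1}]\big|=\mathbb E\sum_{\mathbf z\in\{\pm1\}^{l-1}}|\pi_l(\mathbf z,1)-\pi_l(\mathbf z,-1)|<0.06 .$$
Averaging over $L$ gives $\mathbb E|\bar B^+|<0.03$. By concavity, a sign with mean $x$ has entropy at least $1-|x|$. Thus $\eta^+\ge0.97$. ∎

The random index $L$ is used in the next lemma.

**Lemma B.3.** *For all $\lambda$ and $r$,*
$$\mathbb E[S^+]\le n\,\mathbb E[S],\qquad\mathbb E[(S^+)^2]\le n\,\mathbb E[S^2]+n^3(\mathbb E[S])^2 .$$

*Proof.* The pair $(O^+,B^+)$ is a function of $(O^c,B^c)$ and of variables independent of the $c$th copy. Hence $\mathbb E[\boldsymbol\xi^c\mid O^+,B^+,B^c]=\mathbb E[\boldsymbol\xi^c\mid O^c,B^c]$. By (B.4),
$$\mathrm{Cov}[\boldsymbol\xi^c,B^+\mid O^+]=\theta_c\boldsymbol\Gamma^c,\qquad\theta_c=\frac{\mathrm{Cov}[B^c,B^+\mid O^+]}{1-(\bar B^c)^2}.$$
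Thus $S^+=\sum_c\theta_c^2S^c$. On $\{L=l\}$ we have $|\theta_c|\le\frac23\,|\mathrm{Cov}[B^c,T_{l+1}\mid\mathcal F_l]|$. In particular, $|\theta_c|\le1$.

Consider the martingale $M_l=\mathbb E[B^c\mid\mathcal F_l]$. We have
$$\mathrm{Cov}[B^c,T_{l+1}\mid\mathcal F_l]^2=\big(\mathbb E[(M_{l+1}-M_l)T_{l+1}\mid\mathcal F_l]\big)^2\le\mathbb E[(M_{l+1}-M_l)^2\mid\mathcal F_l].$$
Given $\mathcal F_0$, the expected squared increments of $M_l$ sum to at most one. Since $L$ is uniform on $n$ values,
$$\mathbb E[\theta_c^2\mid\mathcal F_0]\le1/n .$$
Each $S^c$ is $\mathcal F_0$-measurable, so the first bound follows. For the second, use $\theta_c^2\theta_{c'}^2\le\theta_c^2$ and the independence of the copies:
$$\mathbb E[(S^+)^2]\le\frac1n\,\mathbb E\Big[\Big(\sum_cS^c\Big)^2\Big]\le\frac{b\,\mathbb E[S^2]+b^2(\mathbb E[S])^2}n .$$
∎

**Lemma B.4.** *There are an absolute constant $C_0>0$ and a fixed compact interval $J_0\subset(0,\infty)$ with the following property. For every $u\ge420^2$, some cell with at most $u^2$ leaves satisfies, at some $\lambda\in J_0$,*
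$$\mathbb E\|\boldsymbol\Gamma\|_2\ge\sqrt u\,(\log u)^{-C_0}.$$

*Proof.* *Step 1: the sizes.* Write $u=x^{2^m}$ with an integer $m\ge1$ and $x\in[420,420^2)$. For $k\in[m]$, set
$$n_k=\big\lceil x^{2^{m-k}}\big\rceil,\qquad\nu_k=n_1\cdots n_k,$$
and put $\nu_0=1$. Then $n_{k-1}\le n_k^2$ for $k\geq2$. Also $420\le n_m\le420^2$ and $2^m\le\log u$. Finally,
$$\frac u{420^2}\le\frac ux\le\nu_m\le\frac ux\prod_{l\ge0}\big(1+x^{-2^l}\big)=\frac u{x-1}\le u .$$

Cell $0$ has one uniform leaf $\xi$, constant $W$, and $B=\zeta\xi$, where $\zeta$ is an independent sign with mean $1/2$. Cell $k$ will be the merge of cell $k-1$ with parameters $(n_k,r_k)$. It has $\nu_k^2$ leaves. We write $\eta_k$ and $S_k$ for its associated quantities.

*Step 2: aligning the thresholds.* As $\lambda$ increases from $0$ to $\infty$, the function $\eta_0$ decreases from $1$ to the binary entropy of $1/4$, which is below $0.82$. Fix a compact interval $J_0\subset(0,\infty)$ across which it falls from $0.95$ to $0.85$.

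Suppose that $\eta_{k-1}$ is at least $0.95$ at the left endpoint of an interval $J_{k-1}$, and at most $0.85$ at the right endpoint. Let $P=\lfloor n_k/420\rfloor\ge n_k/840$. By continuity and monotonicity, $J_{k-1}$ contains $P$ consecutive intervals, across each of which $\eta_{k-1}$ falls by $0.1/P\ge42/n_k$. Let $J_k=[\alpha,\beta]$ be the shortest of them, and choose
$$r_k=\lceil n_k^2\,\eta_{k-1}(\beta)\rceil+20n_k .$$
Then
$$n_k^2\,\eta_{k-1}(\beta)+20n_k\le r_k\le n_k^2\,\eta_{k-1}(\alpha)-21n_k .$$
Lemma B.2 gives $\eta_k(\alpha)\ge0.95$ and $\eta_k(\beta)\le0.85$, so the induction continues.

At the end, $|J_m|\le840^m|J_0|/\nu_m$. By the mean value theorem and Lemma B.1, there is $\lambda\in J_m\subset J_0$ at which
$$\mathbb E[S_m]\ge\frac{\nu_m}{10\,|J_0|\,840^m}.\tag{B.6}$$

*Step 3: fluctuations.* Fix this $\lambda$. Since $S_0\le1$, Lemma B.3 gives $\mathbb E[S_k]\le\nu_k$. The ratios $a_k=\mathbb E[S_k^2]/\nu_k^2$ therefore satisfy
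$$a_0\le1,\qquad a_k\le\frac{a_{k-1}}{n_k}+n_k .$$
Using $n_{k-1}\le n_k^2$, induction gives $a_k\le(k+1)n_k$. Hence
$$\mathbb E[S_m^2]\le420^2(m+1)\,\nu_m^2.\tag{B.7}$$
By Hölder's inequality, (B.6) and (B.7),
$$\mathbb E\sqrt{S_m}\ge\frac{(\mathbb E[S_m])^{3/2}}{(\mathbb E[S_m^2])^{1/2}}\ge e^{-C'm}\sqrt{\nu_m}$$
for an absolute constant $C'$. The claim follows from $2^m\le\log u$ and $\nu_m\ge u/420^2$. ∎

The last lemma allows us to truncate and smooth a distribution.

**Lemma B.5.** *Fix $i\ne j$, and regard $\Lambda_{ij}=\mathbb E|\mathrm{Cov}[X_i,X_j\mid\mathbf Y]|$ as a function of the law of $\mathbf X$ on $[-R,R]^D$. It is continuous under weak convergence. It is also $8R^2$-Lipschitz in total variation distance.*

*Proof.* For $\chi\in\{1,x_i,x_j,x_ix_j\}$, let $q_\chi(\mathbf y)=\mathbb E[\chi(\mathbf X)\phi(\mathbf y-\mathbf X)]$. Then
$$\Lambda_{ij}=\int\big|q_{x_ix_j}-q_{x_i}q_{x_j}/q_1\big|\,\mathrm d\mathbf y .$$
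On the convex cone $\{c>0,\ |a|\le Rc,\ |b|\le Rc\}$, the partial derivatives of $ab/c$ are bounded by $R$, $R$ and $R^2$. A change of $\delta$ in total variation changes $q_\chi$ by at most $2\delta\sup|\chi|$ in $L^1$. This gives the Lipschitz bound. Under weak convergence, each $q_\chi$ converges pointwise, and in $L^1$ by dominated convergence. This gives continuity. ∎

*Proof of Theorem 4.1.* Fix $t$ and put $\rho=\min(1,\mu_t/\sigma_t)$. Throughout, $u$ is sufficiently large in terms of $t$. Take the cell and the value $\lambda$ from Lemma B.4. Let $d=\lceil u^2\log^2u\rceil$ and $D=d+1$. Pad $\boldsymbol\xi$ and $\boldsymbol\Gamma$ with zeros to length $d$.

*Step 1: a family of distributions.* For a value $w$ of $W$ and an orthogonal $d\times d$ matrix $\mathbf R$, consider the law of
$$\mathbf X=(\sqrt\lambda\,\mathbf R\boldsymbol\xi,\ \rho B)\quad\text{given }W=w .$$
By rotation invariance of the noise, observing $\mathbf Y$ is equivalent to observing $O$ and $Y_D=\rho B+Z_D$, together with independent noise. Given $(O,B)$, the variable $Y_D$ is independent of $\boldsymbol\xi$. Thus (B.4) gives, for $j\in[d]$,
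$$\Lambda_{jD}=\mathbb E\big[|(\mathbf R\widetilde{\boldsymbol\Gamma})_j|\ \big|\ W=w\big],$$
where
$$\widetilde{\boldsymbol\Gamma}=\mathrm{Cov}[\sqrt\lambda\,\boldsymbol\xi,\rho B\mid O,Y_D]=\rho\sqrt\lambda\,\frac{\mathrm{Var}[B\mid O,Y_D]}{1-\bar B^2}\,\boldsymbol\Gamma .$$
The joint law of $(W,\widetilde{\boldsymbol\Gamma})$ does not depend on $\mathbf R$.

Given $O$, the event $|Y_D|\le1$ has probability at least $0.4$. On this event the posterior log-odds of $B$ are at most $2+\log3$ in absolute value, so $\mathrm{Var}[B\mid O,Y_D]\ge0.1$. Consequently
$$\mathbb E\|\widetilde{\boldsymbol\Gamma}\|_2\ge0.04\,\rho\sqrt\lambda\,\mathbb E\|\boldsymbol\Gamma\|_2\ge2A,\qquad A:=\sqrt u\,(\log u)^{-C_0-1}.$$
Let $a(w)=\mathbb E[\|\widetilde{\boldsymbol\Gamma}\|_2\mid W=w]$. Since $\|\widetilde{\boldsymbol\Gamma}\|_2\le\sqrt\lambda\,u$, we have
$$\mathbb P(a(W)\ge A)\ge\frac A{\sqrt\lambda\,u}\ge\frac1u.\tag{B.8}$$

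*Step 2: spreading the covariance.* Draw $\mathbf R$ from Haar measure, independently of $W$. A coordinate of a uniform unit vector in $\mathbb R^d$ has second moment $1/d$ and fourth moment at most $3/d^2$. By Hölder's inequality, its mean absolute value is at least $(3d)^{-1/2}$. For fixed $w$, Fubini's theorem and Minkowski's inequality therefore give
$$\mathbb E_{\mathbf R}[\Lambda_{jD}]\ge\frac{a(w)}{\sqrt{3d}},\qquad\mathbb E_{\mathbf R}[\Lambda_{jD}^2]\le\frac{a(w)^2}d .$$
If $a(w)\ge A$, the Paley–Zygmund inequality shows that $\Lambda_{jD}\ge A/(4\sqrt d)$ with probability at least $1/12$. The number of such $j$ is at most $d$, so it is at least $d/24$ with probability at least $1/24$. By (B.8), the pair $(W,\mathbf R)$ satisfies
$$\#\big\{j\in[d]:\Lambda_{jD}\ge A/(4\sqrt d)\big\}\ge d/24\tag{B.9}$$
with probability at least $1/(24u)$.

*Step 3: fitting into the cube.* Let $\delta(w,\mathbf R)$ be the probability that $\|\mathbf X\|_\infty>\rho$ under the law indexed by $(w,\mathbf R)$. A coordinate of a uniform unit vector exceeds $z$ in absolute value with probability at most $2e^{-dz^2/2}$. Since $\|\boldsymbol\xi\|_2\le u$,
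$$\mathbb E[\delta(W,\mathbf R)]\le2d\exp\Big(-\frac{\rho^2\log^2u}{2\lambda}\Big)=o(u^{-5}).$$
By Markov's inequality, $\mathbb P(\delta>u^{-4})=o(1/u)$. Hence some pair $(w,\mathbf R)$ satisfies both (B.9) and $\delta\le u^{-4}$. Fix such a pair.

Replace $\mathbf X$ by $\mathbf 0$ whenever $\|\mathbf X\|_\infty>\rho$. By Lemma B.5 with $R=\sqrt\lambda\,u$, each weight changes by $O(u^{-2})$. Now $\mathbf X_0=(\sigma_t/\mu_t)\mathbf X$ lies in $[-1,1]^D$, and at least $d/24\ge u^2$ indices $j$ satisfy
$$\Lambda_{jD}(t)>u^{-1/2}(\log u)^{-C_0-3}.\tag{B.10}$$
Strictly positive $C^\infty$ densities are weakly dense among distributions on the cube. By Lemma B.5, one of them satisfies the same finitely many strict inequalities.

Finally, choose $u=\kappa^{-2}\{2\log(1/\kappa)\}^{-2C_0-6}$. For small $\kappa$ we have $\log u\le2\log(1/\kappa)$, so the right side of (B.10) is at least $\kappa$. Vertex $D$ then has at least $u^2$ neighbours in $G_{t,\kappa}$, which proves the theorem. ∎

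### B.6 Proof of Proposition 5.1

Let $q_v$ be the density of $\mathbf X_0+\sqrt v\,\mathbf Z$, and put $\mathcal J(v)=\int(\partial_iq_v)^2/q_v$. At $v=1$, the heat equation gives
$$\partial_v(q\,s_i^2)=\frac q2\sum_j\big(\psi_js_i^2+2s_i\,\partial_i\psi_j\big).$$
By (B.1), $\mathbb E[s_i\,\partial_i\psi_j]=-\mathbb E[\psi_i\psi_j]$. Since $Q_i=\psi_i-s_i^2/2$, identity (B.2) shows that the right side integrates to $-\sum_j\Omega_{ij}$. By scaling, $v^2\mathcal J'(v)=-\sum_j\Omega_{ij}(t)$ at $v=v_t$. The uniform moment bounds of Section B.2 and Fubini's theorem justify this identity in integrated form, which is all we use.

Let $k(v)=v\mathcal J(v)=\mathbb E[s_i^2]$. By (2.1), $0\le k\le1$. By (B.1), $\mathbb E[h_{ii}]=-k$, so $\Omega_{ii}\ge k^2$. Therefore
$$\sum_{j\ne i}\Omega_{ij}\le k-k^2-vk'(v)\le\frac14-\frac{\mathrm dk}{\mathrm d\log v}.$$
Integrating and applying Jensen's inequality proves the upper bound.

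For the lower bound, let $D=\Delta+1$ and $\mathbf e=(2^{-1/2},(2\Delta)^{-1/2},\dots,(2\Delta)^{-1/2})$. Take $\mathbf X_0\sim\mathcal N(\mathbf 0,a\,\mathbf e\mathbf e^\top)$. As $a\to\infty$, the matrix $(h_{ij})$ tends to $\mathbf e\mathbf e^\top-\mathbf I_D$, uniformly on $[t_1,t_2]$. Thus $\overline\Lambda_{1j}\to1/(2\sqrt\Delta)$ for all $j\ne1$, and this limit exceeds $\kappa$ when $\Delta<\kappa^{-2}/4$. ∎

### B.7 Proof of Proposition 5.2

Let $\mathbf e_1,\dots,\mathbf e_D$ be the orthonormal rows of a normalized Hadamard matrix, so that all their entries are $\pm D^{-1/2}$. Choose $a>0$ with $a\sqrt D/2<\min\{1-\gamma,\ \gamma(1-\kappa)\}$. Let $P_0$ be uniform on the points of the lattice $\sum_ka\mathbb Z\,\mathbf e_k$ that lie in $[-1,1]^D$.

Put $\mathbf m_t(\mathbf y)=\mathbb E[\mathbf X_0\mid\mathbf X_t=\mu_t\mathbf y]$. Tweedie's formula gives $\partial_jm_{t,i}(\mathbf y)=\sigma_t^2H_{ij}(\mu_t\mathbf y,t)$ for $i\ne j$. For $\mathbf y\in[-\gamma,\gamma]^D$, a nearest lattice point $\mathbf m(\mathbf y)$ is within distance $a\sqrt D/2$, and so belongs to the support of $P_0$. Hence $\mathbf m_t(\mathbf y)\to\mathbf m(\mathbf y)$ as $t\to0$, except on the hyperplanes $\mathbf e_k^\top\mathbf y\in a(\mathbb Z+1/2)$.

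Consider a segment crossing $(-\gamma,\gamma)^D$ parallel to the $j$th coordinate axis. For each $k$, it meets at least $2\gamma/(a\sqrt D)-1$ of these hyperplanes. For almost every segment, all the crossing points are distinct, and $m_i$ jumps by $a/\sqrt D$ in absolute value at each of them. So the variation of $m_i$ along the segment is at least $2\gamma-a\sqrt D$.

Evaluating $m_{t,i}$ at one point in each interval between crossings shows that $\liminf_{t\to0}\int_{-\gamma}^{\gamma}|\partial_jm_{t,i}|\,\mathrm dy_j$ is at least as large. Fatou's lemma now gives
$$\liminf_{t\to0}\sigma_t^2\,\mathbb E|H_{ij}(\mathbf U_t,t)|\ge1-\frac{a\sqrt D}{2\gamma}>\kappa .$$

Fix a sufficiently small $t$, and approximate $P_0$ weakly by strictly positive $C^\infty$ densities on the cube. The off-diagonal entries $H_{ij}(\cdot,t)$ converge pointwise and are bounded by $\mu_t^2/\sigma_t^4$. The strict inequalities therefore persist. ∎
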